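\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\vn}{{\mathbf n}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vw}{{\mathbf w}}

\begin{document}

\title{On a One-Step Proof of Convergence Bounds for a Projection of a Multidimensional Birth-Death Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Zeifman, Satin, Kiseleva and
Korolev for the forward system of one coordinate of an inhomogeneous
birth-death process (BDP), under their two-sided conditions on the
intensities. After uniformization, each bound is the triangle
inequality for one step. As in their argument, weak ergodicity refers
to this system with its coefficients held fixed; an example shows
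that this restriction is needed.
\end{abstract}

\section{Introduction}

A coordinate of a multidimensional BDP is usually not a Markov
process, but its distribution solves a one-dimensional birth-death
system with averaged intensities. State probabilities of such
projections were estimated in \cite{z15,z16}. Zeifman, Satin,
Kiseleva and Korolev \cite[Theorems 1 and 2]{zskk} found explicit
exponential bounds in the null-ergodic and weakly ergodic cases.

Their proof follows the logarithmic norm method \cite{gz,z95,three}.
It establishes a differential inequality for the norm of a solution
and applies it to a conjugate of the reduced intensity matrix. This
requires attention to the zeros of the coordinates, to termwise
differentiation of a series of absolute values, and to finiteness of
the weighted norm along the solution. For homogeneous one-dimensional
processes, contraction in the same norm has also been proved by
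coupling (Chen \cite{chen}) and by intertwining with a Feynman--Kac
semigroup (Chafa\"{\i} and Joulin \cite{cj}).

\smallskip

The proof below gives both theorems of \cite{zskk} with the same
assumptions and constants. No norm is differentiated, no matrix is
inverted, and no coupling or duality is used. In Section 2 we write a
solution as an average of products of stochastic matrices, and in
Section 3 we estimate one factor. The averaging formula is the
classical uniformization of Jensen \cite{jensen}, extended to
inhomogeneous chains by van Dijk \cite{vd}; we include its proof. The
weights are those of \cite{zskk}. The passage to tail sums is the
triangular transformation of \cite{z95,three}, and it is also
familiar, together with uniformization, from the theory of monotone
chains \cite{kk}. Our contribution is to observe that these
elementary tools suffice.

\smallskip

Let ${\bf X}(t)=(X_1(t),\dots,X_d(t))$ be a Markov chain on
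$\{0,1,\dots\}^d$ which jumps from $\vn$ to $\vn+\ve_i$ with
intensity $\lambda_{i,\vn}(t)$ and to $\vn-\ve_i$ with intensity
$\mu_{i,\vn}(t)$. The intensities are nonnegative, measurable in $t$
and uniformly bounded, and $\mu_{i,\vn}=0$ if $n_i=0$. The vector
$\vp(t)$ of probabilities $p_\vn(t)=\Pr({\bf X}(t)=\vn)$ solves the
forward Kolmogorov system
\begin{equation}\label{kolm}
\frac{d\vp}{dt}=A(t)\vp,
\end{equation}
where $A(t)$ is the transposed intensity matrix.

We write $\|\cdot\|$ for the norm of $\ell_1$, and $\ell_1^0$ for the
subspace of vectors with zero sum. A solution is a continuous
$\ell_1$-valued function satisfying the equation in integral form. A
process is \emph{null-ergodic} if each state probability tends to
zero, whatever the initial distribution. A forward system is
\emph{weakly ergodic} if the difference of any two of its solutions
that start from probability vectors tends to zero in $\ell_1$.

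\section{A one-step bound for a forward equation}

Consider the equation
\begin{equation}\label{gen}
\frac{d\vy}{dt}=H(t)\vy,
\end{equation}
where $H(t)$ has measurable entries, is nonnegative off the diagonal,
has zero column sums, and satisfies $|h_{kk}(t)|\le c$ for a constant
$c>0$. The matrix $P(t)=I+H(t)/c$ is nonnegative with unit column
sums. Hence it preserves $\ell_1^0$ and does not increase the norm.

Equation (\ref{gen}) is equivalent to
$e^{ct}\vy(t)=\vy(0)+c\int_0^tP(s)e^{cs}\vy(s)\,ds$. Iteration gives
\begin{equation}\label{unif}
\vy(t)=e^{-ct}\sum_{n\ge0}c^n\int\limits_{0<t_1<\dots<t_n<t}
P(t_n)\cdots P(t_1)\vy(0)\,dt_1\cdots dt_n,
\end{equation}
since the $n$th domain has volume $t^n/n!$, so that the $n$th
remainder is $O((ct)^n/n!)$. Conversely, this series defines a
solution for every $\vy(0)\in\ell_1$. It also shows that
\begin{equation}\label{contr}
\|\vy(t)\|\le\|\vy(0)\|.
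\end{equation}

Let $V$ be $\ell_1$ or $\ell_1^0$, and let
$N(\vy)=\sum_k|f_k(\vy)|\in[0,\infty]$, where the $f_k$ are bounded
linear functionals on $\ell_1$. Suppose that, for some $\alpha<c$,
\begin{equation}\label{step}
N(P(t)\vy)\le(1-\alpha/c)\,N(\vy),\qquad \vy\in V,\quad t\ge0.
\end{equation}
Apply $f_k$ to (\ref{unif}), take absolute values inside, and sum
over $k$. For $\vy(0)\in V$ this gives
\begin{equation}\label{rate}
N(\vy(t))\le e^{-ct}\sum_{n\ge0}\frac{(c-\alpha)^nt^n}{n!}\,N(\vy(0))
=e^{-\alpha t}N(\vy(0)).
\end{equation}

\begin{remark}\label{r:sup}\upshape
The summation over $k$ involves only nonnegative terms, so we need
not know beforehand that $N(\vy(t))$ is finite. The implication from
(\ref{step}) to (\ref{rate}) holds for the same reason when
$N(\vy)=\sup_k|f_k(\vy)|$.
\end{remark}

\section{Convergence bounds for one coordinate of the BDP}

Fix $j$ and an arbitrary initial distribution $\vp(0)$. Following
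\cite{zskk}, assume that for all $t$ and $\vn$
\begin{equation}\label{bounds}
l_j\le\lambda_{j,\vn}(t)\le L_j,\qquad
m_j\le\mu_{j,\vn}(t)\le M_j,
\end{equation}
the second condition being imposed when $n_j\ge1$. We take
$L_j,M_j>0$, as the weights of \cite{zskk} require. (A zero upper
bound can be raised slightly without violating the strict
inequalities assumed below.)

Put $x_k(t)=\Pr(X_j(t)=k)$ and define the averaged intensities by
\[
\tilde\lambda_kx_k=\sum_{\vn:\,n_j=k}\lambda_{j,\vn}p_\vn,\qquad
\tilde\mu_kx_k=\sum_{\vn:\,n_j=k}\mu_{j,\vn}p_\vn,\qquad
\tilde\mu_0=0.
\]
Where $x_k(t)=0$, choose the undetermined values in any measurable
way within the ranges (\ref{bounds}). Then
$l_j\le\tilde\lambda_k\le L_j$ for $k\ge0$ and
$m_j\le\tilde\mu_k\le M_j$ for $k\ge1$.

Sum (\ref{kolm}) over the states with $n_j=k$. The sums converge
absolutely and the jumps of the other coordinates cancel. Therefore
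\begin{equation}\label{proj}
\frac{d\vx}{dt}=\tilde A(t)\vx,
\end{equation}
where the matrix $\tilde A=(\tilde a_{ik})$ acts by
\begin{equation}\label{flux}
(\tilde A\vy)_k=J_k-J_{k+1},\qquad J_0=0,\quad
J_k=\tilde\lambda_{k-1}y_{k-1}-\tilde\mu_ky_k\quad(k\ge1).
\end{equation}
Since $\vp(0)$ is fixed, (\ref{proj}) is a linear equation of the
form (\ref{gen}). From now on $c=L_j+M_j$ and $P=I+\tilde A(t)/c$.

\medskip

{\bf 1.} Suppose that
\begin{equation}\label{null}
M_j<l_j,
\end{equation}
and put
\[
\sigma=\sqrt{M_j/l_j}<1,\qquad
\alpha^*=\bigl(\sqrt{l_j}-\sqrt{M_j}\bigr)^2,\qquad
N(\vy)=\sum_{k\ge0}\sigma^k|y_k|.
\]
By the triangle inequality, every $\vy\in\ell_1$ satisfies
\[
cN(P\vy)\le\sum_{k\ge0}
\bigl(c-\tilde\lambda_k(1-\sigma)+\tilde\mu_k(1/\sigma-1)\bigr)
\sigma^k|y_k|\le(c-\alpha^*)N(\vy),
\]
because $l_j(1-\sigma)-M_j(1/\sigma-1)=\alpha^*$. This is
(\ref{step}), so (\ref{rate}) holds. Moreover,
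$\Pr(X_j(t)\le n)\le\sigma^{-n}N(\vx(t))$, and $N(\vx(0))=\sigma^k$
when $X_j(0)=k$. We have proved the first theorem of \cite{zskk}.

\begin{theorem}\label{t1}
Under (\ref{bounds}) and (\ref{null}), the process $X_j(t)$ is
null-ergodic. For every initial distribution and all $t\ge0$,
\[
\sum_{k\ge0}\sigma^kx_k(t)\le
e^{-\alpha^*t}\sum_{k\ge0}\sigma^kx_k(0),
\]
and
\[
\Pr\bigl(X_j(t)\le n\mid X_j(0)=k\bigr)\le\sigma^{k-n}e^{-\alpha^*t}.
\]
\end{theorem}

\medskip

{\bf 2.} Suppose that
\begin{equation}\label{erg}
L_j<m_j,\qquad \alpha_*=l_j+m_j-2\sqrt{L_jM_j}>0.
\end{equation}
For $\vy\in\ell_1^0$ put
\[
u_k=u_k(\vy)=\sum_{i\ge k}y_i,\qquad
\beta=\sqrt{M_j/L_j}>1,\qquad
N(\vy)=\sum_{k\ge1}\beta^{k-1}|u_k|.
\]
Thus $u_0=0$ and $y_k=u_k-u_{k+1}$. The tails of (\ref{flux})
telescope, so $c\,u_k(P\vy)=c\,u_k+J_k$, that is,
\begin{equation}\label{key}
c\,u_k(P\vy)=\tilde\lambda_{k-1}u_{k-1}
+(c-\tilde\lambda_{k-1}-\tilde\mu_k)u_k+\tilde\mu_ku_{k+1},
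\qquad k\ge1.
\end{equation}
The three coefficients are nonnegative and at most $L_j$,
$c-l_j-m_j$ and $M_j$, respectively. Take absolute values, multiply
by $\beta^{k-1}$ and sum, using $u_0=0$:
\[
cN(P\vy)\le\bigl(L_j\beta+c-l_j-m_j+M_j/\beta\bigr)N(\vy)
=(c-\alpha_*)N(\vy).
\]
This is (\ref{step}) again. Hence every solution of (\ref{proj}) in
$\ell_1^0$ satisfies
\begin{equation}\label{main}
N(\vy(t))\le e^{-\alpha_*t}N(\vy(0)).
\end{equation}

Since $\|\vy\|\le2\sum_{k\ge1}|u_k|\le2N(\vy)$, we get
$\|\vy(t)\|\to0$ whenever $\vy(0)\in\ell_1^0$ has finite support.
Such vectors are dense in $\ell_1^0$, so by (\ref{contr}) the same
holds for every $\vy(0)\in\ell_1^0$, and in particular for the
difference of any two probability vectors.

It remains to put (\ref{main}) in the notation of \cite{zskk}, where
the bound is stated for the system
\begin{equation}\label{red}
\frac{d\vw}{dt}=\tilde B(t)\vw,\qquad
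\tilde B=(\tilde a_{ik}-\tilde a_{i0})_{i,k\ge1},
\end{equation}
and the matrix $D$ given by $(D\vw)_k=\beta^{k-1}\sum_{i\ge k}w_i$,
$k\ge1$. Adjoining the coordinate $w_0=-\sum_{k\ge1}w_k$ turns a
solution $\vw$ of (\ref{red}) into a solution $\vy$ of (\ref{proj})
in $\ell_1^0$, and $\|D\vw\|=N(\vy)$. We have proved the second
theorem of \cite{zskk}.

\begin{theorem}\label{t2}
Let (\ref{bounds}) and (\ref{erg}) hold. Then, for every $\vp(0)$,
the forward system (\ref{proj}) of $X_j(t)$ is weakly ergodic, and
every solution of (\ref{red}) satisfies
\[
\|D\vw(t)\|\le e^{-\alpha_*t}\|D\vw(0)\|,\qquad t\ge0.
\]
\end{theorem}

\begin{remark}\upshape
In \cite{zskk} the first conclusion is called weak ergodicity of
$X_j(t)$. It is derived there from (\ref{red}), and so it compares
solutions of one system (\ref{proj}), as above. It cannot be read as
saying that the laws of $X_j(t)$ for two different $\vp(0)$ approach
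each other: these laws may solve different systems, and that
statement is false under (\ref{bounds}) and (\ref{erg}).

For example, let $d=2$, $j=1$, and let the second coordinate have
zero intensities. Take $\mu_{1,\vn}=8$ for $n_1\ge1$, and let
$\lambda_{1,\vn}$ be $1$ if $n_2=0$ and $2$ otherwise. Then
(\ref{erg}) holds with $\alpha_*=1$. From the initial states $(0,0)$
and $(0,1)$, the first coordinate is an $M/M/1$ queue with load $1/8$
and $1/4$, respectively. Thus $\Pr(X_1(t)=0)$ tends to $7/8$ in one
case and to $3/4$ in the other.
\end{remark}

\begin{remark}\upshape
Under (\ref{bounds}), the condition $L_j<m_j$ alone makes
(\ref{proj}) weakly ergodic. Put
\[
\rho=\sqrt{m_j/L_j},\qquad
\gamma=\bigl(\sqrt{m_j}-\sqrt{L_j}\bigr)^2\ge\alpha_*,\qquad
N_\infty(\vy)=\sup_{k\ge1}\rho^k|u_k|.
\]
For $\vy\in\ell_1^0$, identity (\ref{key}) gives
\[
c\rho^k|u_k(P\vy)|\le
\bigl(c+\tilde\lambda_{k-1}(\rho-1)-\tilde\mu_k(1-1/\rho)\bigr)
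N_\infty(\vy)\le(c-\gamma)N_\infty(\vy).
\]
By Remark \ref{r:sup} and the inequality
$\|\vy\|\le2\sum_{k\ge1}|u_k|$, solutions in $\ell_1^0$ satisfy
\[
\|\vy(t)\|\le\frac{2}{\rho-1}\,e^{-\gamma t}N_\infty(\vy(0)),
\]
and the density argument applies as before.
\end{remark}

\begin{remark}\upshape
The extension to $Z(t)=X_1(t)+\dots+X_d(t)$ noted in \cite{zskk} is
also covered. Impose (\ref{bounds}) on $\sum_i\lambda_{i,\vn}$ and,
for $\vn\ne{\bf 0}$, on $\sum_i\mu_{i,\vn}$. Summing (\ref{kolm})
over $n_1+\dots+n_d=k$ again gives (\ref{proj}) and (\ref{flux}), and
the proofs are unchanged.
\end{remark}

\end{document}
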